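# Sharp Rates for High-dimensional Subgroup Regression via Alternating Screening

Claude

*Autonomous unpublished manuscript*

*Abstract:* In subgroup regression, the effect of $p$ primary predictors varies with $q$ auxiliary predictors through a coefficient matrix with $s$ nonzero rows, $t$ nonzero columns and $d$ nonzero entries. Jiang, Tian, Kang and Li bounded the squared estimation error by a quantity of order at least $(s+t)^4d\log(pq)/n$. Sparse and double sparse methods do better, but pay a logarithm of the dimension for each nonzero entry. We construct a polynomial-time estimator with risk of order

$$\frac1n\Big\{d\log\frac{est}{d}+s\log\frac{ep}{s}+t\log\frac{eq}{t}+d\log\kappa\Big\},$$

where $\kappa$ is an explicit function of $p/s^2$ and $q/t^2$. The first three terms form a minimax lower bound. The last is absorbed by them when $s\gtrsim\sqrt p$ and $t\gtrsim\sqrt q$, and also for every $s$ when $t\gtrsim\sqrt{q\log(ep)}$. The predictors may be correlated and heavy-tailed, and neither low rank nor a minimum signal strength is required. We also give an adaptive version. For square supports, a reduction shows that any uniform polynomial-time improvement in the order of the bound would locate planted bicliques below the square-root threshold.

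*Key words and phrases:* Computational lower bound; High-dimensional regression; Median of means; Minimax rate; Subgroup analysis; Two-way sparsity.

## 1. Introduction

The association between a response and its predictors often differs from one part of a population to another. One way to describe this is to let the coefficients of the primary predictors $X\in\mathbb R^p$ depend linearly on auxiliary predictors $Z\in\mathbb R^q$. A subject then has coefficient vector $\Theta_0Z$, and subgroups are found by clustering these vectors. The accuracy of the analysis rests on how well $\Theta_0$ is estimated.

Our starting point is Jiang et al. (2023), who used this model to relate brain activation to cognitive ability in children. They placed group Lasso penalties on the rows and columns of $\Theta_0$. Suppose that $\Theta_0$ has $s$ nonzero rows, $t$ nonzero columns and $d$ nonzero entries; these are their $g_r$, $g_c$ and $d_0$. Their Theorem 1 gives, with high probability, a squared Frobenius error of order at most

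$$(s+t)^4\,b_1\log(pq)/n,\qquad b_1\ge d. \tag{1.1}$$

It assumes independent sub-Gaussian predictors and errors, a bounded $\Theta_0$, and an almost sure near-isometry condition on the sample design.

Three lines of research bear on this bound. The first concerns sparse vectors. The Lasso and Slope attain $d\log(epq/d)/n$ (Bellec et al., 2018). Treating rows as groups gives a double sparse problem (Cai et al., 2022), for which Zhang et al. (2023) attain

$$\{d\log(esq/d)+s\log(ep/s)\}/n \tag{1.2}$$

under a restricted isometry condition. To our knowledge, (1.2) and its transpose are the best available polynomial-time rates for the present class. They do not use the fact that the active rows share their active columns.

The second line uses both directions. Ma and Wu (2015) found the minimax rate $st+s\log(ep/s)+t\log(eq/t)$ for Gaussian denoising, by a combinatorial search. Yu et al. (2018) and Foucart et al. (2019) studied efficient methods when the matrix also has low rank. The general practical guarantee in the latter paper takes $s^2\log(ep/s)$ measurements when $p=q$ and $s=t$. The third line locates a submatrix with an elevated mean in a directly observed matrix, under a signal strength condition (Chen and Xu, 2016; Cai et al., 2017).

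In this article, we show that the shared support can be exploited in polynomial time, for arbitrary coefficients and an unknown correlated design. We replace the penalized estimator by gradient steps, each followed by alternating elimination of rows and columns. The resulting rate is never of larger order than (1.2) or its transpose. Above a square-root threshold it is minimax optimal, and it can be smaller than both by a factor $\log(pq)$. Only moment conditions are needed.

Several ingredients come from earlier work. First, gradient descent with relaxed or approximate projections follows Jain et al. (2014) and Hegde et al. (2015). Median-of-means gradients were used for sparse regression by Liu et al. (2019) and Zhou et al. (2026). Second, repeated elimination appears in the hidden clique algorithm of Dekel et al. (2014) and in adaptive sensing (Haupt et al., 2011; Indyk et al., 2011). The cost of our screening round resembles the sparse testing rate of Collier et al. (2017). Finally, our block-mean bound and validation tournament adapt ideas of Lugosi and Mendelson (2019, 2020), and capped weights on block means appear in Depersin and Lecué (2022). Our contribution is to control the squared signal lost in elimination, with no separation assumption, and to schedule the rounds so that these losses sum to the stated rate.

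Section 2 introduces the model and the rates. Section 3 constructs the estimator, Section 4 states its guarantees, and Section 5 discusses their scope. Proofs are in the Supplementary Appendix.

## 2. Model and Sparsity Formulation

### 2.1 Model

We observe $n$ independent copies of $(X,Z,Y)$, where

$$Y=X^\top\Theta_0Z+\epsilon,\qquad \Theta_0\in\mathbb R^{p\times q}.$$

Intercept coordinates are allowed but not required. Let $\mathcal M(s,t,d)$ be the set of matrices with at most $s$ nonzero rows, $t$ nonzero columns and $d$ nonzero entries. We take $1\le s\le p$, $1\le t\le q$ and $\max(s,t)\le d\le st$. The exact sparsity levels of any nonzero matrix satisfy these inequalities.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm. The matrix $B_\Omega$ agrees with $B$ on the set of cells $\Omega$ and is zero elsewhere. Positive constants $c,C$ may change from line to line.

### 2.2 Rates

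Put $P=p/s^2$ and $Q=q/t^2$, and define

$$\Psi_0=d\log\frac{est}{d}+s\log\frac{ep}{s}+t\log\frac{eq}{t},$$

$$\kappa=1+\min\{Q\log(e+P),\ P\log(e+Q)\},\qquad \Psi=\Psi_0+d\log\kappa .$$

Since $\kappa\le(1+q/t)\{1+t^{-1}\log(e+P)\}$ and $d\le st$, we have

$$d\log\kappa\le d\log(2q/t)+s\log(e+P).$$

Together with $t\le d$, this shows that $\Psi/n$ is at most a constant times (1.2). The same holds for the transpose, by symmetry. Table 1 gives cases in which the improvement is unbounded. In its second row, consistency is possible with $n$ much smaller than both $p$ and $q$.

**Table 1:** Order of $n$ times the squared error, when $p=q$ and $d=st$.

| Support | (1.1), $b_1=d$ | Best of Lasso and double sparse | Theorem 1 | Lower bound |
|---|---|---|---|---|
| $s=t\asymp\sqrt p$ | $d^3\log p$ | $d\log p$ | $d$ | $d$ |
| $s\asymp\log p,\ t\asymp p^{2/3}$ | $t^4d\log p$ | $d\log p$ | $d$ | $d$ |
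| $s=t\asymp\sqrt p/\log p$ | $d^3\log p$ | $d\log p$ | $d\log\log p$ | $d$ |

## 3. Estimation

### 3.1 One screening round

A screening round takes $N$ independent copies of a random array with $a$ rows and $h$ columns. It has parameters $(s,d,b)$, where $b$ is the number of rows to keep. If $a\le b$, it does nothing and has cost $\phi=0$. Otherwise, set

$$L=\log\frac{ea}{b},\qquad m=\min\Big\{h,\Big\lceil\max\Big(\frac ds,\frac{d^2}{s^2L}\Big)\Big\rceil\Big\},\qquad \phi=d\log\Big(1+\frac sd\sqrt{hL}\Big)+sL. \tag{3.1}$$

Let $J(x)=2\lceil x\rceil+3$, and split the sample into three equal parts. Here and below, leftover observations are discarded and ties are broken by index.

(i) If $m<h$, cut the first part into $J(\log(eh/m))$ equal blocks, and estimate each entry by the median of its block means. Let $I_j$ index the $m$ estimates in row $j$ that are largest in absolute value. If $m=h$, let $I_j$ contain all columns.

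(ii) Cut each remaining part into $J=J(L)$ equal blocks. Let $G_{jl}$ and $G'_{jl}$, $l\le J$, be the two families of block means of row $j$, restricted to $I_j$. Define

$$\mathcal W=\Big\{\omega\in[0,2/J]^J:\sum_l\omega_l=1\Big\}.$$

Let $u_j$ be the point of smallest norm in $\{\sum_l\omega_lG_{jl}:\omega\in\mathcal W\}$. The score of row $j$ is

$$T_j=\operatorname{median}_{l\le J}\langle u_j,G'_{jl}\rangle .$$

(iii) Keep the $b$ rows with the largest scores.

The sets $I_j$ serve only to compute scores, and a retained row keeps all of its entries. Columns are screened by transposing the array.

### 3.2 Algorithm

By transposing the problem if necessary, assume that $\kappa=1+Q\log(e+P)$. Let $K\ge1$ be the constant in Condition (C2) below, and set $A=\lceil(1682K^2)^2\rceil$. Write $(s_r,p_r)=(s,p)$ for odd $r$, and $(s_r,p_r)=(t,q)$ for even $r$. Define

$$w=st/d,\qquad \ell=\log(ew\kappa),\qquad x_r=\min(p_r,s_r^2)\exp(-2^r\ell).$$

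Let $R$ be the first $r\ge1$ with $x_r\le As_r$. Put $b_r=\lceil x_r\rceil$ for $r<R$, and $b_r=As_r$ for $r=R,R+1$.

One iteration updates the current estimate $\Theta^{(k-1)}$ from a fresh batch of $N$ observations.

Step 1: For each observation in the batch, form

$$V_i=\Theta^{(k-1)}+K^{-1}\big(Y_i-X_i^\top\Theta^{(k-1)}Z_i\big)X_iZ_i^\top .$$

Step 2: In rounds $r=1,\dots,R+1$, screen the surviving subarray of the $V_i$ with parameters $(s_r,d,b_r)$. Screen rows when $r$ is odd, and columns when $r$ is even.

Step 3: In round $R+2$, arrange the surviving cells as an array with one column. Screen it with parameters $(d,d,Ad)$, and call the retained set $\Omega$.

Step 4: In round $R+3$, let $\Theta^{(k)}$ be the sample mean of the $(V_i)_\Omega$. Assign this round the cost $\phi_{R+3}=d$.

The array dimensions in each round are deterministic, so the costs $\phi_r$ are known in advance. The rounds use disjoint parts of the batch, of sizes

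$$N_r=\Big\lfloor N\sqrt{\phi_r}\Big/\sum_{r'}\sqrt{\phi_{r'}}\Big\rfloor .$$

Let $n_0=\lceil8K^2C_A\Psi\rceil$, with $C_A$ from Lemma S4. Start at $\Theta^{(0)}=0$ and run $k_0=\lfloor n/(2n_0)\rfloor$ iterations, with batch sizes

$$n_k=n_0+\Big\lfloor\frac{n}{4(k_0-k+1)^2}\Big\rfloor .$$

These sum to at most $n$. The estimator is $\widehat\Theta=\Theta^{(k_0)}$. It has at most $As$ nonzero rows, $At$ nonzero columns and $Ad$ nonzero entries.

Forming all block means takes $O(npq)$ operations. The remaining work consists of inner products, sorting, and convex quadratic programs in $O\{\log(epq)\}$ variables. The running time is therefore polynomial in $n,p,q$. The noise level is not an input.

When $(s,t,d)$ is unknown, fix $\delta\in(0,1)$ and split half of the data into $f=\lceil\log_2(2/\delta)\rceil$ equal folds. On each fold, compute the estimator for all distinct triples

$$s'=\min(2^i,p),\quad t'=\min(2^j,q),\quad d'=\min\{2^k\max(s',t'),s't'\},\qquad i,j,k\ge0 .$$

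This gives $M\le Cf\log^3(epq)$ candidates. Cut the other half into $J_0$ equal blocks, where $J_0$ is the smallest odd integer at least $\log_2(2M/\delta)$. Say that $\Theta$ *beats* $\Theta'$ if its residual sum of squares is no larger on a majority of these blocks. Let $\widetilde\Theta$ minimize, over the candidates,

$$\operatorname{rad}(\Theta)=\max\{\|\Theta'-\Theta\|:\Theta'\text{ is a candidate that beats }\Theta\}.$$

## 4. Theory

### 4.1 Parameter estimation

We assume that the following hold for every $U\in\mathbb R^{p\times q}$.

(C1) $\mathbb E(\epsilon XZ^\top)=0$ and $\mathbb E\{\epsilon^2(X^\top UZ)^2\}\le\sigma^2\|U\|^2$.

(C2) $\mathbb E(X^\top UZ)^2\ge K^{-1}\|U\|^2$ and $\mathbb E(X^\top UZ)^4\le K^2\|U\|^4$.

Condition (C1) allows heteroscedastic errors, and only asks that $\Theta_0$ give the best bilinear predictor. Under (C2), an independent centered error satisfies it with $\sigma^2=K\operatorname{var}(\epsilon)$.

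The upper bound in (C2) holds if $X$ and $Z$ are independent and their one-dimensional projections have bounded fourth moments. Indeed, conditioning on $Z$ and applying Minkowski's inequality gives

$$\mathbb E(X^\top UZ)^4\le \sup_{\|u\|=1}\mathbb E(u^\top X)^4\ \sup_{\|u\|=1}\mathbb E(u^\top Z)^4\ \|U\|^4. \tag{4.1}$$

Thus Condition (A1) of Jiang et al. (2023) implies both (C1) and this upper bound. The lower bound in (C2) is a population identifiability condition, and takes the place of their sample condition (A3). Theorem 1 uses it only for matrices with at most $(A+1)d$ nonzero entries.

**Theorem 1.** *Suppose (C1) and (C2) hold and $\Theta_0\in\mathcal M(s,t,d)$. There are constants $c,C>0$, depending only on $K$, such that for every $n\ge1$,*

$$\mathbb E\|\widehat\Theta-\Theta_0\|^2\le C\,\frac{\sigma^2\Psi}{n}+2\|\Theta_0\|^2e^{-cn/\Psi}.$$

The second term comes from starting at zero. It is absorbed by the first once $n\ge C\Psi\log(e+\|\Theta_0\|/\sigma)$. If $\sigma$ and $\|\Theta_0\|$ are bounded, as in Jiang et al. (2023), the risk is $O(\Psi/n)$ for all $n$.

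**Theorem 2.** *Under the conditions of Theorem 1, there are constants $c,C>0$, depending only on $K$, with the following property. Let $\Psi_\delta=\Psi\log(e/\delta)$. If $n\ge C\Psi_\delta$, then with probability at least $1-\delta$,*

$$\|\widetilde\Theta-\Theta_0\|^2\le C\Big\{\frac{\sigma^2\Psi_\delta}{n}+\|\Theta_0\|^2e^{-cn/\Psi_\delta}\Big\}.$$

At any fixed confidence level, the same rate is therefore attained without knowledge of $s,t,d$ or $\sigma$.

### 4.2 Optimality

We first record a lower bound, whose proof is standard. For $d=st$, it is the regression counterpart of the bound of Ma and Wu (2015).

**Theorem 3.** *Let $X$, $Z$ and $\epsilon\sim N(0,\sigma^2)$ be independent. Let $X$ and $Z$ have first coordinate one and remaining coordinates independent standard normal. Then (C1) and (C2) hold with $K=3$. For $n\ge\Psi_0$ and an absolute constant $c>0$,*

$$\inf_{\check\Theta}\ \sup_{\Theta_0\in\mathcal M(s,t,d),\ \|\Theta_0\|\le\sigma}\mathbb E\|\check\Theta-\Theta_0\|^2\ge c\,\sigma^2\Psi_0/n .$$

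Consequently, $\widehat\Theta$ is minimax rate optimal on this class whenever $d\log\kappa\lesssim\Psi_0$. Each of the following is sufficient:

- $s^2\gtrsim p$ and $t^2\gtrsim q$;
- $t^2\gtrsim q\log(ep)$ with $s$ arbitrary, or the transposed condition;
- $\log\kappa\lesssim\log(est/d)$.

We next examine the term $d\log\kappa$, by a reduction in the tradition of Berthet and Rigollet (2013). In the *planted biclique problem*, one observes a $p\times q$ bipartite graph. Every cell of an unknown $s\times t$ rectangle $\mathcal S\times\mathcal T$ is an edge. Each other cell is an edge independently with probability $e^{-\lambda}$.

**Theorem 4.** *Let $\lambda\ge1$ and $n=\lfloor\lambda pq\rfloor$. Suppose an estimator has risk at most $\Phi/n$ under every law satisfying (C1) and (C2) with $\sigma=1$, $K=3$, $\Theta_0\in\mathcal M(s,t,st)$ and $\|\Theta_0\|\le1$. Then one call to it, with randomized overhead polynomial in $n$, turns a planted biclique instance into a set of cells $\widehat F$ such that*

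$$\mathbb E\,|\widehat F\,\triangle\,(\mathcal S\times\mathcal T)|\le(512\Phi+2)/\lambda .$$

To interpret this, take $p=q$, $s=t=o(\sqrt p)$ and $d=s^2$, so that $\Psi\asymp s^2\log(p/s^2)$.

If $s\ge\log p$, then $\Psi_0\asymp s^2$. A polynomial-time estimator with $\Phi=O(\Psi_0)$ would then locate the biclique, with expected error at most $s^2/100$, at some constant edge density. No such algorithm is known below $\sqrt p$; see Hajek et al. (2015) for planted clique hypotheses at constant density.

More generally, if $\Phi=o(\Psi)$ uniformly in $n$, choose $\lambda=\{(1+\Phi/s^2)\log(p/s^2)\}^{1/2}$. Theorem 4 gives $o(s^2)$ expected errors at edge density $(s^2/p)^{o(1)}$. Under the stronger hypothesis that the problem remains hard at all such densities, the order of $\Psi$ cannot be improved in polynomial time.

## 5. Discussion

We have shown that row and column sparsity can be used jointly, in polynomial time, to attain the minimax rate above a square-root threshold. The gain passes to the subject-level coefficients on which subgroups are based. For a new subject, the mean squared error of $\widehat\Theta Z$ is at most $\lambda_{\max}(\mathbb EZZ^\top)$ times the bound in Theorem 1.

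The results have some limits. When $p=q$ and $s,t\le p^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$, $\Psi$ has the same order as the Lasso rate. The necessity of $d\log\kappa$ is conditional, and we have argued it only for square supports. The hard instances have heavy tails and dependent predictors, so they do not settle the Gaussian submodel. Our comparisons concern risk or fixed confidence levels, and we do not claim that the dependence on $\delta$ in Theorem 2 is optimal. The constants are conservative and would need calibration for practical use.

## Supplementary Appendix

### S1. Block means

**Lemma S1.** *Let $E_1,\dots,E_J\in\mathbb R^m$ be independent and centered, with covariance matrices at most $\nu^2I$. Let $J$ be odd and $\gamma=J/2\ge2$. For every unit vector $u$,*

$$\big\|\operatorname{median}_l\langle u,E_l\rangle\big\|_{L^\gamma}\le C\nu,\qquad \Big\|\min_{\omega\in\mathcal W}\big\|\textstyle\sum_l\omega_lE_l\big\|\Big\|_{L^\gamma}\le C\nu\big(1+\sqrt{m/J}\big),$$

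*where $C$ is absolute.*

*Proof.* If $\xi\ge0$ and $\Pr(\xi>x)\le(x_0/x)^J$ for all $x>0$, integration gives $\mathbb E\xi^\gamma\le2x_0^\gamma$. It therefore suffices to prove tail bounds of this form. Chebyshev's inequality and a union bound over subsets give, for every odd $J$,

$$\Pr\{|\operatorname{median}_l\langle u,E_l\rangle|>x\nu\}\le(2/x)^J. \tag{S1}$$

This proves the first claim.

For the second, fix $x\ge\sqrt2$, set $S_0=0$, and inspect the vectors in order. Accept $E_l$ if

$$\|E_l\|\le x\nu\sqrt m\quad\text{and}\quad\langle E_l,S_{l-1}\rangle\le x\nu\|S_{l-1}\|.$$

Put $S_l=S_{l-1}+E_l$ on acceptance, and $S_l=S_{l-1}$ otherwise. Given the past, rejection has probability at most $2/x^2$. Hence more than $J/2$ vectors are accepted, except with probability at most $(2\sqrt2/x)^J$.

Let $S^*=\max_l\|S_l\|$. Expanding the squares gives $S^{*2}\le2Jx\nu S^*+Jx^2\nu^2m$, so $S^*\le x\nu(2J+\sqrt{Jm})$. When more than $J/2$ vectors are accepted, the uniform weights on them belong to $\mathcal W$. The minimum is then at most $2S^*/J\le2x\nu(2+\sqrt{m/J})$. ∎

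We also use an averaging bound. Let $\xi_1,\dots,\xi_a\ge0$ be arbitrarily dependent, let $0<a'\le a$, and let $\gamma\ge\max\{2,\log(a/a')\}$. Put $\xi^*=(\sum_j\xi_j^\gamma/a')^{1/\gamma}$. By Jensen's inequality,

$$\max_{|\mathcal K|\ge a'}\frac1{|\mathcal K|}\sum_{j\in\mathcal K}\xi_j^2\le\xi^{*2},\qquad \|\xi^*\|_{L^2}\le e\max_j\|\xi_j\|_{L^\gamma}. \tag{S2}$$

### S2. The signal lost in one round

In this section and the next, the input arrays are independent copies of an array $V$ with

$$\mathbb EV=B,\qquad \operatorname{var}\langle V,U\rangle\le v^2\|U\|^2\quad\text{for all }U. \tag{S3}$$

**Lemma S2.** *Let $F$ be a fixed set of at most $d$ cells, lying in at most $s\le d$ rows. Screen with $a>b\ge2s$ and $N\ge C\phi$, for a sufficiently large absolute constant $C$. If $F'$ is the part of $F$ in discarded rows, then*

$$\mathbb E\|B_{F'}\|^2\le\frac{60s}{b}\|B_{F^c}\|^2+C\frac{v^2\phi}{N}.$$

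*Proof.* We first check that

$$d\log(eh/m)\,\mathbb I(m<h)+s\sqrt{mL}+sL\le C\phi. \tag{S4}$$

Put $y=(s/d)\sqrt{hL}$. By (3.1), $s\sqrt{mL}$ is at most both $dy$ and $\sqrt2(d+sL)$. It is therefore at most $\sqrt2\{d\min(1,y)+sL\}\le C\phi$. If $m<h$, then $1<h/m\le y^2$, so $\log(eh/m)\le C\log(1+y)$. This proves (S4). It also shows that all blocks are nonempty when $N\ge C\phi$.

*Accuracy of the scores.* Condition on the first part of the sample. Let $\mu_j$ be row $j$ of $B$, restricted to $I_j$. The block means in (ii) have mean $\mu_j$ and covariance at most $\nu^2I$, where $\nu^2=CJv^2/N$. With the convention $0/0=0$, define

$$\zeta_j=\frac2J\sum_l\Big|\Big\langle G_{jl}-\mu_j,\frac{\mu_j}{\|\mu_j\|}\Big\rangle\Big|,\qquad \chi_j=\min_{\omega\in\mathcal W}\Big\|\sum_l\omega_l(G_{jl}-\mu_j)\Big\|,$$

$$\xi_j=\Big|\operatorname{median}_l\Big\langle\frac{u_j}{\|u_j\|},G'_{jl}-\mu_j\Big\rangle\Big|.$$

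Minkowski's inequality gives $\|\zeta_j\|_{L^2}\le2\nu$. Since $u_j$ is independent of the $G'_{jl}$, Lemma S1 gives, with $\gamma=J/2$,

$$\|\xi_j\|_{L^\gamma}\le C\nu,\qquad\|\chi_j\|_{L^\gamma}\le C\nu(1+\sqrt{m/J}).$$

The cap on the weights implies $|\langle u_j-\mu_j,\mu_j\rangle|\le\|\mu_j\|\zeta_j$. Minimality of $u_j$ implies $\|u_j\|\le\|\mu_j\|+\chi_j$. Therefore

$$\big|T_j-\|\mu_j\|^2\big|\le\|\mu_j\|(\zeta_j+\xi_j)+\chi_j\xi_j. \tag{S5}$$

*The selection threshold.* Let $\mathcal I$ be the set of rows that do not meet $F$, and put $\beta=\|B_{F^c}\|$. Then $\sum_{j\in\mathcal I}\|\mu_j\|^2\le\beta^2$. At least $b-s\ge b/2$ retained rows belong to $\mathcal I$, and every discarded score is at most the average of their scores. By (S5),

$$T_j\le2\|\mu_j\|^2+\|\mu_j\|\zeta_j+\xi_j^2+\chi_j\xi_j .$$

Define $\xi^*$ and $\chi^*$ as in (S2) with $a'=b/2$, which is allowed because $\gamma\ge L+1$. By the Cauchy–Schwarz inequality, every discarded score is at most

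$$H=\frac{4\beta^2}{b}+\Big(\frac2b\sum_{j\in\mathcal I}\|\mu_j\|^2\zeta_j^2\Big)^{1/2}+\xi^{*2}+\chi^*\xi^* .$$

The second term has expectation at most $2\nu\beta\sqrt{2/b}\le2\beta^2/b+\nu^2$. Since $J\le7L$,

$$\mathbb EH\le6\beta^2/b+Cv^2(L+\sqrt{mL})/N.$$

If row $j$ is discarded, then $T_j\le H$, and (S5) yields $\|\mu_j\|^2\le2H+(\zeta_j+\xi_j)^2+2\chi_j\xi_j$. Consequently,

$$\mathbb E\{\|\mu_j\|^2\,\mathbb I(j\text{ is discarded})\}\le12\beta^2/b+Cv^2(L+\sqrt{mL})/N. \tag{S6}$$

The right side is deterministic, so (S6) also holds unconditionally. If $m=h$, summing over the rows that meet $F$ and using (S4) finishes the proof.

*Entries outside $I_j$.* Suppose $m<h$. Let $\bar B_{jk}$ be the estimates in (i), and put $\eta_{jk}=|\bar B_{jk}-B_{jk}|$. For each row, define $\eta_j^*$ from $(\eta_{jk})_{k\le h}$ by (S2), with $a'=m$ and $\gamma=J(\log(eh/m))/2$. Lemma S1 gives

$$\mathbb E\eta_{jk}^2+\mathbb E\eta_j^{*2}\le Cv^2\log(eh/m)/N.$$

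For $k\notin I_j$,

$$\bar B_{jk}^2\le\frac1m\sum_{k'\in I_j}\bar B_{jk'}^2\le\frac2m\|\mu_j\|^2+2\eta_j^{*2}.$$

If $F_j$ is the set of columns of $F$ in row $j$, it follows that

$$\sum_{k\in F_j}B_{jk}^2\le\Big(1+\frac{4|F_j|}{m}\Big)\|\mu_j\|^2+\sum_{k\in F_j}\big(4\eta_j^{*2}+2\eta_{jk}^2\big).$$

Here $m\ge d/s$. The deterministic weights $1+4|F_j|/m$ therefore sum to at most $5s$ over the rows that meet $F$. Multiply by $\mathbb I(j\text{ is discarded})$, sum over these rows, and apply (S6) and (S4). ∎

### S3. The alternating schedule

**Lemma S3.** *For any integer $A\ge2$, the schedule in Section 3.2 satisfies*

$$\sum_{r=1}^{R+1}\frac{s_r}{b_r}\le\frac6A,\qquad \Big(\sum_{r=1}^{R+3}\sqrt{\phi_r}\Big)^2\le C'_A\Psi,$$

*where $C'_A$ depends only on $A$.*

*Proof.* For $r<R$, we have $s_r/b_r\le s_r/x_r<1/A$. Along each parity, $s_r/x_r$ at least doubles from one term to the next. These rounds contribute at most $4/A$, and rounds $R$ and $R+1$ contribute $2/A$.

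For the second claim, note that $\Psi=d\ell+s\log(ep/s)+t\log(eq/t)$. Consider only rounds of positive cost, and let $a_r,h_r,L_r$ be their values in (3.1). For $r\le R+1$, write

$$\phi_r=\alpha_r+s_rL_r,\qquad\alpha_r=d\log\{1+(s_r/d)\sqrt{h_rL_r}\}.$$

We have $a_1=p$, $a_2=q$, and $a_r\le\min(p_r,s_r^2)$ for $3\le r\le R$. Also, $b_r\ge x_r$ for $r\le R$, and $\max(1,Q)\le\kappa$. Hence

$$L_1\le1+\log\max(1,P)+2\ell\le4\ell\log(e+P),\qquad L_r\le2^{r+1}\ell\quad(2\le r\le R).$$

*The terms $s_rL_r$.* Since $b_r\ge s_r$, each is at most $s_r\log(ep_r/s_r)\le\Psi$. This handles $r\in\{1,R,R+1\}$. For $2\le r<R$, the inequality $x_r>s_r$ gives $2^r\ell\le\log(p_r/s_r)$. The upper bounds $s_r2^{r+1}\ell$ thus form two geometric progressions of ratio four, with all terms at most $2\Psi$. It follows that $\sum_{r\le R+1}\sqrt{s_rL_r}\le C\sqrt\Psi$.

*The terms $\alpha_r$.* In the first round,

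$$\alpha_1=d\log(1+w\sqrt{QL_1})\le d\log(1+2w\sqrt{\kappa\ell})\le Cd\ell .$$

For $2\le r\le R$, we have $h_r\le b_{r-1}\le2s_{r-1}^2\exp(-2^{r-1}\ell)$. Using $s_rs_{r-1}=dw$, $w\le e^\ell$ and $\ell\ge1$, we obtain

$$\alpha_r\le s_r\sqrt{h_rL_r}\le dw\,2^{r/2+1}\sqrt\ell\,\exp(-2^{r-2}\ell)\le d\ell\,2^{r/2+1}\exp(1-2^{r-2}).$$

The square roots of these bounds sum to at most $C\sqrt{d\ell}$.

For $r=R+1$, we have $h_r\le As_R$, so $(s_r/d)^2h_rL_r\le Aw\cdot s_rL_r/d$. Since $1+\sqrt{xy}\le(1+x)(1+y)$,

$$\alpha_{R+1}\le d\log(1+Aw)+s_{R+1}L_{R+1}.$$

Finally, round $R+2$ has $a\le A^2st$, $h=1$ and $b=Ad$, so $\phi_{R+2}\le2d\log(eAw)$. Also $\phi_{R+3}=d$. Each of these last three bounds is at most $\Psi$ times a constant depending on $A$. ∎

**Lemma S4.** *Let $\widehat B$ be the output of Steps 2–4 on $N$ matrices satisfying (S3). There is a constant $C_A$, depending only on $A$, such that for $N\ge C_A\Psi$ and every $\Theta\in\mathcal M(s,t,d)$,*

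$$\mathbb E\|\widehat B-\Theta\|^2\le(1+841A^{-1/2})\|B-\Theta\|^2+C_Av^2\Psi/N .$$

*Proof.* Let $F$ be the support of $\Theta$, and put $D=B-\Theta$ and $\Gamma=\sum_r\sqrt{\phi_r}$. Every positive cost is at least one, and $N\sqrt{\phi_r}/\Gamma\ge(N/\Gamma^2)\phi_r$. By Lemma S3, for $C_A$ large enough, each round meets the sample size condition of Lemma S2. Moreover,

$$\sum_{r:\phi_r>0}\phi_r/N_r\le2\Gamma^2/N .$$

Apply Lemma S2 in each screening round, conditionally on the earlier rounds, to the part of $F$ that still survives. Outside that part, the mean of the current array agrees with $D$. Each cell of $F\setminus\Omega$ is discarded in exactly one round. The ratios $s/b$ in Lemma S2 sum to at most $7/A$, including round $R+2$. Hence

$$\mathbb E\|B_{F\setminus\Omega}\|^2\le420\|D\|^2/A+Cv^2\Gamma^2/N .$$

The identity $B_\Omega-\Theta=D_{\Omega\cup F}-B_{F\setminus\Omega}$ gives

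$$\|B_\Omega-\Theta\|^2\le(1+A^{-1/2})\|D\|^2+2A^{1/2}\|B_{F\setminus\Omega}\|^2 .$$

The observations in Step 4 are independent of $\Omega$, so

$$\mathbb E\|\widehat B-\Theta\|^2\le\mathbb E\|B_\Omega-\Theta\|^2+Adv^2/N_{R+3}.$$

Combining these displays with $\Gamma^2\le C'_A\Psi$ proves the lemma. ∎

### S4. Proof of Theorem 1

Define the self-adjoint operator $\Sigma U=\mathbb E\{(X^\top UZ)XZ^\top\}$. By (C2), $0\preceq\Sigma\preceq KI$. Condition on the batches before iteration $k$, and let $\Delta=\Theta^{(k-1)}-\Theta_0$. By (C1), the mean $B$ of the $V_i$ satisfies $B-\Theta_0=(I-\Sigma/K)\Delta$. Thus

$$\|B-\Theta_0\|^2\le\|\Delta\|^2-K^{-1}\langle\Delta,\Sigma\Delta\rangle\le(1-K^{-2})\|\Delta\|^2 .$$

By (C1), (C2) and the Cauchy–Schwarz inequality,

$$\operatorname{var}\langle V_i,U\rangle\le K^{-2}\,\mathbb E\{(\epsilon-X^\top\Delta Z)^2(X^\top UZ)^2\}\le2(\sigma^2+\|\Delta\|^2)\|U\|^2 .$$

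Our choices ensure that $841A^{-1/2}\le1/(2K^2)$ and $2C_A\Psi/n_k\le1/(4K^2)$. Put $\rho=1-1/(4K^2)$ and $\mathcal E_k=\mathbb E\|\Theta^{(k)}-\Theta_0\|^2$. Lemma S4 gives

$$\mathcal E_k\le\rho\,\mathcal E_{k-1}+2C_A\sigma^2\Psi/n_k .$$

Since $n_k\ge n/\{4(k_0-k+1)^2\}$, iterating yields

$$\mathcal E_{k_0}\le\rho^{k_0}\|\Theta_0\|^2+\frac{8C_A\sigma^2\Psi}{n}\sum_{i\ge1}i^2\rho^{i-1}.$$

This also holds when $k_0=0$. The series depends only on $K$, and $\rho^{k_0}\le\rho^{n/(2n_0)-1}\le2e^{-cn/\Psi}$. ∎

### S5. Proof of Theorem 2

Some grid point satisfies $s\le s'\le2s$, $t\le t'\le2t$ and $d\le d'\le2d$. Its value of $\kappa$ is no larger than the original one, so its value of $\Psi$ is at most $C\Psi$. Apply Theorem 1 and Markov's inequality on each of the $f$ independent folds. With probability at least $1-2^{-f}\ge1-\delta/2$, some candidate $\Theta_*$ has error $e_*=\|\Theta_*-\Theta_0\|$ with

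$$e_*^2\le C\{\sigma^2\Psi_\delta/n+\|\Theta_0\|^2e^{-cn/\Psi_\delta}\}.$$

Condition on the candidates. For a candidate $\Theta$, let $U=\Theta-\Theta_*$. On a validation observation, the squared residual of $\Theta$ minus that of $\Theta_*$ equals

$$(X^\top UZ)^2-2(X^\top UZ)\{\epsilon-X^\top(\Theta_*-\Theta_0)Z\}.$$

Its mean is at least $K^{-1}\|U\|^2-2Ke_*\|U\|$. Its standard deviation is at most $K\|U\|^2+2(\sigma+Ke_*)\|U\|$.

Since $\Psi\ge\log(epq)$, we have $J_0\le C\Psi_\delta$. The validation block size $n'$ is therefore at least $cn/\Psi_\delta$, and the sample size assumption makes it at least $64K^4$. Use (S1) with $x=4$ and a union bound. With probability at least $1-M2^{-J_0}\ge1-\delta/2$, for every candidate, the median of the block means of this difference is at least

$$\|U\|^2/(2K)-C(e_*+\sigma/\sqrt{n'})\|U\| .$$

Hence no candidate farther than $r_*=2KC(e_*+\sigma/\sqrt{n'})$ from $\Theta_*$ beats it. It follows that $\operatorname{rad}(\widetilde\Theta)\le\operatorname{rad}(\Theta_*)\le r_*$. One of $\widetilde\Theta$ and $\Theta_*$ beats the other, so $\|\widetilde\Theta-\Theta_*\|\le r_*$. The triangle inequality completes the proof. ∎

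### S6. Proof of Theorem 3

Here $\mathbb E(X^\top UZ)^2=\|U\|^2$, and (4.1) gives the fourth moment bound with $K=3$. The Kullback–Leibler divergence between the sample laws at $\Theta$ and $\Theta'$ is $n\|\Theta-\Theta'\|^2/(2\sigma^2)$.

We use two standard facts (Massart, 2007, Lemmas 4.7 and 4.10 and Corollary 2.18). First, for $1\le k\le m$, there are $M\ge2$ vectors in $\{0,1\}^m$, each with at most $k$ ones, whose pairwise Hamming distances are at least $ck$ and for which $\log M\ge ck\log(em/k)$. Second, if the pairwise divergences among $M\ge2$ laws are at most $(\log M)/2$, then every test errs under one of them with probability at least a positive absolute constant.

Place these vectors on a fixed set of $m$ cells, and multiply them by $c'\sigma\{\log(em/k)/n\}^{1/2}$ for a small absolute constant $c'$. The two facts give a risk of at least $c\sigma^2k\log(em/k)/n$.

Apply this to an $s\times t$ rectangle with $k=d$, to one column with $k=s$, and to one row with $k=t$. All the resulting matrices belong to $\mathcal M(s,t,d)$. Their norms are at most $\sigma$, because $n\ge\Psi_0$. The largest of the three bounds is at least $c\sigma^2\Psi_0/(3n)$. ∎

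### S7. Proof of Theorem 4

Let $y=\sqrt{pq}/4$, and let $\mathbf e_j$ denote a coordinate vector. Define a finite measure $\pi$ on triples $(X,Z,Y)$ as the sum of three parts:

- mass $pq$ on the law under which $X$ and $Z$ are independent uniform sign vectors and $Y=0$;
- unit mass on $(\mathbf e_j,\mathbf e_k,y)$ for every cell $(j,k)$;
- unit mass on $(\mathbf e_j,\mathbf e_k,-y)$ for every $(j,k)\notin\mathcal S\times\mathcal T$.

Its total mass is $m_0=3pq-st\in[2pq,3pq]$.

We first verify the conditions for the law $\pi/m_0$. The operator $\Sigma$ multiplies each entry by $(pq+1)/m_0$ on the rectangle, and by $(pq+2)/m_0$ elsewhere. Both factors are at least $1/3$. By (4.1), for $\|U\|=1$,

$$\mathbb E(X^\top UZ)^4\le(9pq+2)/m_0\le9 .$$

Thus (C2) holds with $K=3$.

Next, $\mathbb E(YXZ^\top)=(y/m_0)\mathbf 1_{\mathcal S\times\mathcal T}$. The orthogonality in (C1) therefore holds for

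$$\Theta_0=\theta\,\mathbf 1_{\mathcal S\times\mathcal T},\qquad\theta=y/(pq+1).$$

We have $\|\Theta_0\|\le1/4$ and $\theta^2\ge1/(64pq)$. For $\|U\|=1$,

$$\|\epsilon X^\top UZ\|_{L^2}\le(2y^2/m_0)^{1/2}+3\|\Theta_0\|\le1,$$

so (C1) holds with $\sigma=1$.

We now use the graph to generate a Poisson process of intensity $\lambda\pi$. The first two parts of $\pi$ do not depend on the rectangle and can be sampled directly. For the third, take no copies of $(\mathbf e_j,\mathbf e_k,-y)$ if $(j,k)$ is an edge. Otherwise take a Poisson$(\lambda)$ number of copies, conditioned to be positive. These counts are independent. They vanish on the rectangle, and are exactly Poisson$(\lambda)$ outside it.

If the process has at least $n$ points, order them at random and give the first $n$ to the estimator. Conditionally on the total count, these are independent draws from $\pi/m_0$. Let $\widehat F$ be the set of cells whose estimates exceed $\theta/2$. Each misclassified cell contributes at least $\theta^2/4$ to the squared error. The expected number of such cells is therefore at most $4\Phi/(n\theta^2)\le512\Phi/\lambda$.

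If there are fewer than $n$ points, return the empty set. The total count is Poisson with mean at least $2\lambda pq$, so this has probability at most $e^{-\lambda pq/4}$. Its contribution to the expected error is at most $pq\,e^{-\lambda pq/4}\le2/\lambda$. ∎

## References

Bellec, P. C., Lecué, G., and Tsybakov, A. B. (2018). Slope meets Lasso: improved oracle bounds and optimality. *The Annals of Statistics*, 46.

Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. In *Conference on Learning Theory*.

Cai, T. T., Liang, T., and Rakhlin, A. (2017). Computational and statistical boundaries for submatrix localization in a large noisy matrix. *The Annals of Statistics*, 45.

Cai, T. T., Zhang, A. R., and Zhou, Y. (2022). Sparse group Lasso: optimal sample complexity, convergence rate, and statistical inference. *IEEE Transactions on Information Theory*, 68.

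Chen, Y. and Xu, J. (2016). Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. *Journal of Machine Learning Research*, 17.

Collier, O., Comminges, L., and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *The Annals of Statistics*, 45.

Dekel, Y., Gurel-Gurevich, O., and Peres, Y. (2014). Finding hidden cliques in linear time with high probability. *Combinatorics, Probability and Computing*, 23.

Depersin, J. and Lecué, G. (2022). Robust sub-Gaussian estimation of a mean vector in nearly linear time. *The Annals of Statistics*, 50.

Foucart, S., Gribonval, R., Jacques, L., and Rauhut, H. (2019). Jointly low-rank and bisparse recovery: questions and partial answers. arXiv:1902.04731.

Hajek, B., Wu, Y., and Xu, J. (2015). Computational lower bounds for community detection on random graphs. In *Conference on Learning Theory*.

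Haupt, J., Castro, R. M., and Nowak, R. (2011). Distilled sensing: adaptive sampling for sparse detection and estimation. *IEEE Transactions on Information Theory*, 57.

Hegde, C., Indyk, P., and Schmidt, L. (2015). Approximation algorithms for model-based compressive sensing. *IEEE Transactions on Information Theory*, 61.

Indyk, P., Price, E., and Woodruff, D. P. (2011). On the power of adaptivity in sparse recovery. In *IEEE Symposium on Foundations of Computer Science*.

Jain, P., Tewari, A., and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. In *Advances in Neural Information Processing Systems*.

Jiang, F., Tian, L., Kang, J., and Li, L. (2023). High-dimensional subgroup regression analysis. *Statistica Sinica*, Preprint SS-2023-0075. doi:10.5705/ss.202023.0075.

Liu, L., Li, T., and Caramanis, C. (2019). High dimensional robust M-estimation: arbitrary corruption and heavy tails. arXiv:1901.08237.

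Lugosi, G. and Mendelson, S. (2019). Sub-Gaussian estimators of the mean of a random vector. *The Annals of Statistics*, 47.

Lugosi, G. and Mendelson, S. (2020). Risk minimization by median-of-means tournaments. *Journal of the European Mathematical Society*, 22.

Ma, Z. and Wu, Y. (2015). Volume ratio, sparsity, and minimaxity under unitarily invariant norms. *IEEE Transactions on Information Theory*, 61.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer, Berlin.

Yu, M., Gupta, V., and Kolar, M. (2018). Recovery of simultaneous low rank and two-way sparse coefficient matrices, a nonconvex approach. arXiv:1802.06967.

Zhang, Y., Li, Z., Liu, S., and Yin, J. (2023). A minimax optimal approach to high-dimensional double sparse linear regression. arXiv:2305.04182.

Zhou, K., Zhang, X., Zhang, W., and Wang, D. (2026). Two-stage robust sparse gradient methods for regression under heavy-tailed designs. arXiv:2601.05669.
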